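# Kernelized Bandit Problems for Arbitrary Estimable Metrics: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally-aware kernelized bandits assume that the whole output distribution varies smoothly with the arm. Existing analyses rely on the form of the metric being optimized, such as Conditional Value-at-Risk (CVaR) or Mean-Variance. We show that estimability alone suffices. Assume that the output density, as a function of the arm, has an integrable RKHS norm, and let $D$ be the approximate dimension of the kernel. If a bounded metric can be estimated from $m$ samples of one distribution, then $\tilde O(Dm^{3/2})$ pulls estimate it at all arms of a finite arm set. The bound is logarithmic in the number of arms. It comes from a minimax argument rather than an efficient algorithm.

The exponent $3/2$ is optimal. For root-$n$ estimable metrics, kernels of rank $D\ge5$ and horizons $T\ge D$, the worst-case regret is $\tilde\Theta(D^{1/3}T^{2/3})$. The loss occurs for a natural risk measure: at small risk levels $\alpha$, the CVaR of the best of finitely many payoffs has worst-case regret $\tilde\Theta(\min\{T,\alpha^{-3/4}\sqrt{DT}\})$. For metrics that respect stochastic dominance on a finite set of real outputs, $\tilde O(Dm)$ pulls suffice.

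## 1. Introduction

In high-stakes applications, an arm is often judged by a feature of its output distribution other than the mean. Takemori (2022) introduced the Probability Kernel Embedding (PKE) model for such problems. It places the smoothness assumption on the map from arms to distributions, so that one model can serve many metrics. That paper treats CVaR and Mean-Variance by writing each in terms of a few expectations. This leaves a basic question open: *which metrics can be optimized in such a model, and at what cost?*

For $D$ unrelated arms the answer is simple. If $m$ samples determine the metric of one distribution, then about $Dm$ pulls determine it at every arm. For the mean, a kernel of dimension $D$ behaves like $D$ arms, so one might expect the cost $Dm$ in general.

The obstacle is that an unplayed arm is a *signed* combination of played arms. Expectations pass through signed combinations, but samples do not, so there is nothing to feed to a given estimator. We show that this obstacle costs a factor $\sqrt m$ in the worst case, and never more, up to logarithms.

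### Contributions

Our results concern finite arm sets, metrics with values in $[0,1]$, and the density form of the PKE model (Assumption 3.1). This form includes the finite-output model in which Takemori (2022) analyzes CVaR.

(i) Every metric estimable from $m$ samples can be estimated at all arms from $\tilde O(Dm^{3/2})$ pulls (§4). We assume no convexity, Lipschitz condition or formula for the metric. The output space enters only through the norm bound.

(ii) For monotone metrics on a finite set of real outputs, an explicit algorithm uses $\tilde O(Dm)$ pulls (§5).

(iii) We prove matching lower bounds for (i), for suitable finite-rank kernels and for squared exponential (SE) and rational quadratic (RQ) kernels on the square with a constant added (§6). A fixed root-$n$ estimable metric forces regret $\tilde\Omega(T^{2/3})$ already with a kernel of rank five.

(iv) For CVaR with a finite menu of recourse actions, an explicit algorithm has regret $\tilde O(\alpha^{-3/4}\sqrt{DT})$, and the exponent $3/4$ is optimal (§7).

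The proofs are in the appendix.

## 2. Related Work

The closest work is Takemori (2022), whose phased algorithm has CVaR regret $\tilde O(\alpha^{-1}\sqrt{T\gamma_T})$ for finite outputs, where $\gamma_T$ is the maximum information gain. Nguyen et al. (2021) optimize CVaR with a controllable environment variable, and Makarova et al. (2021) optimize Mean-Variance by repeated sampling. Dey et al. (2026) treat prospect-theoretic values when the noise laws are known, or belong to a class whose covering number enters the regret.

For finitely many unrelated arms, general metrics were studied by Tran-Thanh & Yu (2014), who also start from an estimator, and by Cassel et al. (2018). The minimax CVaR regret there scales as $\alpha^{-1/2}$ (Wang et al., 2023). Zhang et al. (2022) and Hu et al. (2025) study unknown mixtures of known distributions, and the latter optimize Lipschitz functionals. In our model the coefficients are known and the component measures are unknown. We know of no earlier bound in this model for arbitrary estimable metrics.

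Several of our tools are borrowed.

- Regularized optimal design and phased elimination are standard (Lattimore & Szepesvári, 2020; Camilleri et al., 2021), as is the averaging argument in the lower bound (Scarlett et al., 2017).
- The passage from Bayesian to worst-case guarantees follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019). The latter also use square roots of posterior probabilities.
- Differentiating in each sample size and using symmetry is in the spirit of the area-theorem arguments of Kudekar et al. (2017). Our reweighting step is a form of boosting (Freund & Schapire, 1997).
- In §5, the ordered design resembles online row sampling (Cohen et al., 2016), and the halving of tail levels resembles subset simulation (Au & Beck, 2001).

## 3. Problem Formulation

### RKHS and Approximate Dimension

Let $\mathcal X$ be a finite arm set and $k$ a kernel with $k(x,x)\le1$, RKHS $\mathcal H_k$ and feature map $\phi$. Let $D_k(\eta)$ be the least $D\ge1$ such that all $\phi(x)$ lie within distance $\eta$ of one subspace of dimension at most $D$. It is at most the rank of $k$, and it does not increase when arms are removed.

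For $\mathcal X\subset[0,1]^d$, we have $D_k(\eta)=O(\log^d(1/\eta))$ for SE and RQ kernels, and $D_k(\eta)=O(\eta^{-d/\nu})$ for Matérn-$\nu$ kernels (Wendland, 2004, Chapter 11). Replacing $k$ by $(1+k)/2$ increases it by at most one.

### Formulation of the Environment Model

Let $\mathcal Y$ be a standard Borel space with a known $\sigma$-finite measure $\mu$, taken to be counting measure when $\mathcal Y$ is countable. A pull of arm $x$ returns an independent sample from $\rho_x$.

**Assumption 3.1.** We have $\rho_x(dy)=g_y(x)\,\mu(dy)$, where $g_y\in\mathcal H_k$ and $\int\|g_y\|_k\,\mu(dy)\le B$ for a known $B$.

Denote the convex set of these environments by $\mathcal E_B$.

*Remark 3.2.* The PKE model asks for a bounded operator $\Theta$ that sends $\phi(x)$ to the mean embedding of $\rho_x$ under an output kernel $l$. If $l(y,y)\le1$, Assumption 3.1 provides $\Theta f=\int\langle f,g_y\rangle\, l(\cdot,y)\,\mu(dy)$, of norm at most $B$. Conversely, suppose that $\mathcal Y$ is finite and $l$ is positive definite. Then every PKE environment satisfies Assumption 3.1, with $g_y=\Theta^*\mathbb 1_{\{y\}}$ and $B=\|\Theta\|\sum_y\|\mathbb 1_{\{y\}}\|_l$.

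### Metrics and the Cumulative Regret

A *metric* is a known map $\Psi:\mathcal P\to[0,1]$ on a class $\mathcal P$ of distributions. An environment is *admissible* if it lies in $\mathcal E_B$ and every $\rho_x$ lies in $\mathcal P$. For $T\ge2$, the regret is
$$R_\Psi(T)=\mathbf E\sum_{t=1}^T\Big(\max_x\Psi(\rho_x)-\Psi(\rho_{x_t})\Big).$$

**Definition 3.3.** The metric $\Psi$ is *$(m,\varepsilon)$-estimable* if some measurable $\hat\Psi:\mathcal Y^m\to\mathbb R$ satisfies
$$P^{\otimes m}\big(|\hat\Psi-\Psi(P)|>\varepsilon\big)\le0.01\qquad\text{for all }P\in\mathcal P.$$
It has *rate* $r\in(0,1/2]$ if this holds for every $\varepsilon\le1/2$ with $m=\tilde O(\varepsilon^{-1/r})$. Root-$n$ estimable means $r=1/2$.

Our main example involves a finite menu of payoffs $U_w:\mathcal Y\to[0,1]$, $w\in\mathcal W$, such as the returns of several portfolios. The *CVaR with recourse* is
$$\Psi_\alpha(P)=\max_w\mathrm{CVaR}_\alpha(U_w(Y))=\max_w\max_{\theta\in[0,1]}\Big\{\theta-\tfrac1\alpha\mathbf E_{Y\sim P}(\theta-U_w(Y))_+\Big\}.\tag{1}$$
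The choice of $w$ may depend on the arm's distribution but not on the realized output.

### Notation

We write $Pf=\int f\,dP$, and $H(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. The letters $c,C$ denote positive constants, absolute unless stated otherwise. In regret bounds, $\tilde O$ hides logarithms of $T,B,|\mathcal X|,|\mathcal W|$, and the constants in the assumed bounds on $m$ and $D_k$.

## 4. Phased Algorithm for Arbitrary Estimable Metrics

Fix $\eta>0$ and put $G=2D_k(\eta)$. Kernel regression weights a sample according to the arm that produced it. Our starting point is a family of weights that also depend on the observed output.

**Proposition 4.1.** There is a distribution $\pi$ on $\mathcal X$ with the following property. Take $s>0$ and finitely many triples $(x_i,f_i,q_i)$, with $x_i\in\mathcal X$, $f_i:\mathcal Y\to[-1,1]$ measurable and $q_i\ge0$. Then there are explicit functions $a_{ij},b_{iz}$ on $\mathcal Y$ such that, for all $\rho\in\mathcal E_B$,
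$$\Big|\rho_{x_i}f_i-\sum_jq_j\,\rho_{x_j}a_{ij}-\sum_z\pi_z\,\rho_zb_{iz}\Big|\le\sqrt2\,\eta B,\tag{2}$$
and, pointwise on $\mathcal Y$,
$$|a_{ij}|\le\frac Gs,\qquad|b_{iz}|\le G,\qquad\sum_iq_ia_{ij}^2\le\frac G{4s}f_j^2,\qquad\sum_iq_ib_{iz}^2\le\frac{Gs}4.\tag{3}$$

The next result says that if many perturbations of one environment are each visible at their own arm, then on average they are also visible elsewhere.

**Proposition 4.2.** Let $\kappa>0$ and $N\ge G/\kappa$. Take $\rho,\rho^1,\dots,\rho^N\in\mathcal E_B$, arms $x_1,\dots,x_N$ and weights $q_i\in[0,1]$. Put $H^i_z=H(\rho_z,\rho^i_z)$. Then
$$\sum_iq_iH^i_{x_i}\le3\kappa\sum_iq_i\Big(\sum_jq_jH^i_{x_j}+N\sum_z\pi_zH^i_z\Big)+\frac{G^2}{2\kappa^2N}+3\eta BN.$$

We apply this inequality to posterior means, after sampling $N\approx D\sqrt m$ random arms for random durations of order at most $m$. It shows that deleting the samples of a typical one of these arms loses little information about that arm. By symmetry, the data are then informative about a fresh arm that was never selected. Repeating this step gives the main theorem.

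**Theorem 4.3.** Let $\varepsilon,\delta\in(0,1/2]$, let $\Psi$ be $(m,\varepsilon)$-estimable, and put $D=D_k\big(c/(Bm\log2m)\big)$. There is a policy that makes at most
$$C\,D\,(m\log2m)^{3/2}\log\frac{|\mathcal X|}{\varepsilon\delta}$$
pulls and returns numbers $\hat\Psi_x$ such that, in every admissible environment,
$$\mathbf P\Big(\max_x|\hat\Psi_x-\Psi(\rho_x)|\le5\varepsilon\Big)\ge1-\delta.$$

Elimination turns such an estimation policy into a bandit algorithm.

> **Algorithm 1.** Set $\mathcal X_1=\mathcal X$. For $j=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Run the estimation policy on $\mathcal X_j$ with $\varepsilon_j=2^{-j}$ and $\delta=T^{-2}$. Spend any unused budget within $\mathcal X_j$.
> 2. Set $\mathcal X_{j+1}=\{x\in\mathcal X_j:\hat\Psi_x\ge\max_{z\in\mathcal X_j}\hat\Psi_z-10\varepsilon_j\}$.

**Corollary 4.4.** Suppose that $\Psi$ has rate $r$, and that $D_k(\eta)=\tilde O(D\eta^{-\beta})$ with $D\ge1$ and $\beta\ge0$. In every admissible environment, Algorithm 1 achieves
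$$R_\Psi(T)=\tilde O\Big(T\,(DB^\beta/T)^{2r/(3+2\beta)}\Big).$$
For $r=1/2$, this is $\tilde O(D^{1/3}T^{2/3})$ for kernels of rank $D$, and $\tilde O(T^{2/3})$ for SE and RQ kernels.

*Remark 4.5.* (i) The policy in Theorem 4.3 is explicit for each finitely supported prior. Its prior-free version comes from the minimax theorem, and we make no claim about its computational cost.

(ii) Arms with $\|\phi(x)-\phi(x')\|\le1/(Bm)$ have $m$-sample laws within total variation $1/2$, so their values differ by at most $2\varepsilon$. An infinite arm set can therefore be replaced by a finite net of this radius whenever one exists.

## 5. Phased Algorithm for Monotone Metrics

A metric of real outputs is *monotone* if $\Psi(P)\le\Psi(Q)$ whenever $Q$ stochastically dominates $P$. Examples include CVaR, distortion risk measures, expectiles and expected utilities with increasing utility. For these metrics the factor $\sqrt m$ can be removed.

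**Theorem 5.1.** Let $\mathcal Y\subset\mathbb R$ be finite, and let $\Psi$ be monotone and $(m,\varepsilon)$-estimable on the class of all distributions on $\mathcal Y$. For $\delta\le1/2$, put $D=D_k\big(c/(Bm\log2m)\big)$ and $\ell=\log(2|\mathcal X||\mathcal Y|Bm/\delta)$. An explicit policy makes $O(Dm\ell^4)$ pulls and, for every $\rho\in\mathcal E_B$, estimates all $\Psi(\rho_x)$ within $2\varepsilon$ with probability at least $1-\delta$.

Under the hypotheses of Corollary 4.4, Algorithm 1 with this policy has regret $\tilde O\big(T(DB^\beta/T)^{r/(1+\beta)}\big)$.

*Remark 5.2.* The estimation policy uses $\Psi$ only in its final plug-in step. One data set therefore serves all monotone metrics that are estimable from $m$ samples.

## 6. Lower Bounds of the Cumulative Regret

Let $k_0$ be a kernel on $[0,1]^2$ such that, for some $c_0>0$,
$$k_0(x,x)=1,\qquad1\in\mathcal H_{k_0},\qquad1-k_0(x,x')\ge c_0\|x-x'\|^2.\tag{4}$$
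One example is the rank-five kernel $\big(1+\cos(x_1-x_1')+\cos(x_2-x_2')\big)/3$. Others are the Matérn kernels, and $(1+k)/2$ for an SE or RQ kernel $k$. The constant is added because densities integrate to one, while the SE space contains no nonzero constants, an obstacle noted by Takemori (2022).

Consider $D$ unrelated copies of $k_0$, that is, the kernel $k((i,x),(i',x'))=\mathbb 1\{i=i'\}k_0(x,x')$ on $\{1,\dots,D\}\times[0,1]^2$. Put $B=3\sqrt D\,\|1\|_{k_0}$. For distributions on $\{0,1,2,\dots\}$ and $r\in(0,1/2]$, define
$$\Psi^{(r)}(P)=1-\sup_{N\in\{4,16,64,\dots\}}\ \min_{N\le y<2N}P(y)^r.$$

**Theorem 6.1.** Assume (4). In each statement below there is a finite set $\Xi\subset[0,1]^2$ such that, on any arm set containing $\{1,\dots,D\}\times\Xi$, every policy incurs the stated regret in some environment of $\mathcal E_B$. Constants may depend on $k_0$ and $r$.

(i) The metric $\Psi^{(r)}$ has rate $r$ on the class of all distributions. For $T\ge\max\{D,2\}$, with $|\Xi|=O(T)$,
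$$R_{\Psi^{(r)}}(T)\ge c\,T\Big(\frac D{T\log T}\Big)^{2r/3}.$$

(ii) For all sufficiently small $\alpha$, there is a menu of binary payoffs on a finite output space, with $|\mathcal W|=|\Xi|\le\alpha^{-1/2}$, such that
$$R_{\Psi_\alpha}(T)\ge c\min\Big\{T,\ \alpha^{-3/4}\sqrt{DT/\log(1/\alpha)}\Big\}.$$

*Remark 6.2.* (i) The construction has $N$ output symbols. Each has probability about $1/m$ at one arm and about $1/N$ at distant arms. Checking every symbol at its own arm costs $Nm$ pulls, while checking them all from a distance costs $m^2/N$. These costs agree at $N=\sqrt m$.

(ii) Corollary 4.4 is thus nearly optimal, for every $r$, for the kernel of rank $5D$ above and for SE and RQ kernels with a constant added. It follows that neither the power of $m$ nor the power of $D$ in Theorem 4.3 can be lowered. For Matérn kernels our upper and lower bounds do not match.

## 7. Nearly Optimal Algorithm for CVaR with Recourse

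For the metric (1), Proposition 4.1 can be used directly, without a prior.

**Proposition 7.1.** Let $p,\varepsilon\in(0,1]$, $\delta\le1/2$ and $\eta B\le p\varepsilon/3$. Suppose that finitely many pairs $(x_i,f_i)$, $i\in I$, satisfy $0\le f_i\le1$ and $\rho_{x_i}f_i\le p$. An explicit policy with
$$O\big(D_k(\eta)\,p^{-3/2}\varepsilon^{-2}\log^2(2|I|/\delta)\big)$$
pulls estimates every $\rho_{x_i}f_i$ within $p\varepsilon$, with probability at least $1-\delta$.

We apply this at $p=1,\frac12,\frac14,\dots$, discarding the pairs whose expectation is too large to matter in (1).

**Theorem 7.2.** Let $\alpha\in(0,1]$ and $D=D_k(1/(24BT))$. For every finite menu and every $\rho\in\mathcal E_B$, Algorithm 1 with this estimation policy achieves
$$R_{\Psi_\alpha}(T)\le C\,\alpha^{-3/4}\sqrt{DT}\,\log(3|\mathcal X||\mathcal W|T).$$

Combining this with Theorem 6.1(ii) gives the following.

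**Corollary 7.3.** For small $\alpha$, the worst-case regret over finite menus and kernels of rank at most $D$, where $D\ge5$, is $\min\{T,\alpha^{-3/4}\sqrt{DT}\}$ up to logarithmic factors. The same holds with $D=1$ for SE and RQ kernels on the square with a constant added.

## 8. Conclusion

In the density form of the PKE model, any estimator for one distribution yields a kernelized bandit algorithm. The worst-case price is a factor $\sqrt m$ in the sample size. Monotone metrics of a finitely supported scalar output avoid this price, while adding a recourse decision to CVaR already incurs it. An efficient version of Theorem 4.3 and the exact exponent for Matérn kernels remain open.

# Appendix

## A. Measure Theoretic Details

**Lemma A.1.** Consider policies that make $n$ pulls and return an answer from a finite set. Suppose that each admissible environment declares some answers wrong. If every finitely supported prior admits a policy with Bayes error at most $\delta$, then one policy has error at most $\delta$ in every admissible environment.

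*Proof.* Write $x_{n+1}$ for the answer. Represent a policy by the products $\psi_t(x_{1:t};y_{1:t-1})$ of its first $t$ decision probabilities, for $t\le n+1$. These are nonnegative elements of $L^\infty(\mu^{\otimes(t-1)})$ with $\sum_{x_t}\psi_t=\psi_{t-1}$ and $\psi_0=1$. Conversely, successive ratios of any such family define a policy. These families form a convex, weak-$*$ compact set.

The error probability is a finite sum of terms $\int\psi_{n+1}\prod_{t\le n}g_{y_t}(x_t)\,d\mu^{\otimes n}$, so it is affine and weak-$*$ continuous. By the minimax theorem (Sion, 1958), min and max commute for a separately continuous, bi-affine function on compact convex sets. Hence each finite set of environments admits a policy with error at most $\delta$ on all of them. The finite intersection property completes the proof. ∎

## B. Proofs

### B.1. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Put $D=D_k(\eta)$ and $\lambda=\eta^2/D$. Let $\pi$ maximize $\log\det V$, where
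$$V=\Sigma+\lambda I,\qquad\Sigma=\sum_z\pi_z\phi(z)\phi(z)^\top.$$
The eigenvalues of $\Sigma$ after the largest $D$ sum to at most $\eta^2$. First-order optimality therefore gives, for every $x$,
$$\phi(x)^\top V^{-1}\phi(x)\le\operatorname{tr}(V^{-1}\Sigma)\le D+\eta^2/\lambda=G.$$
Thus $v_x=V^{-1/2}\phi(x)$ satisfies $\|v_x\|^2\le G$.

Suppressing the argument $y$, define
$$M=\sum_jq_jf_j^2\,v_{x_j}v_{x_j}^\top,\qquad h_i=f_i\,(M+sI)^{-1}v_{x_i},$$
$$a_{ij}=f_j^2\langle v_{x_j},h_i\rangle,\qquad b_{iz}=s\langle v_z,h_i\rangle.$$
Then $\|h_i\|\le\sqrt G/s$. Since $t/(t+s)^2\le1/(4s)$ for $t\ge0$,
$$\sum_iq_ih_ih_i^\top=(M+sI)^{-1}M(M+sI)^{-1}\preceq\frac1{4s}I.$$
These two bounds, together with $f_j^4\le f_j^2$, give (3).

Next, $f_iv_{x_i}=Mh_i+sh_i$ and $I=\sum_z\pi_zv_zv_z^\top+\lambda V^{-1}$. Use the second identity to expand $sh_i$, and multiply by $V^{1/2}$:
$$f_i\phi(x_i)=\sum_jq_ja_{ij}\phi(x_j)+\sum_z\pi_zb_{iz}\phi(z)+\lambda V^{-1/2}sh_i.$$
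The last term has norm at most $\sqrt{\lambda G}=\sqrt2\,\eta$. Taking the inner product with $g_y$ and integrating gives (2). ∎

*Proof of Proposition 4.2.* Let $P,Q$ have densities $p,q$. From $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$ we get, for every bounded $a$,
$$|Qa-Pa|\le\sqrt{8H(P,Q)\,Pa^2}+2\|a\|_\infty H(P,Q).\tag{5}$$
The function $f=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$, with $0/0=0$, satisfies
$$|f|\le1,\qquad Qf-Pf=2H(P,Q),\qquad Pf^2\le2H(P,Q).$$
Let $f_i$ be this function for $P=\rho_{x_i}$ and $Q=\rho^i_{x_i}$. Take $s=G/\kappa$ in Proposition 4.1, and put
$$S=\sum_iq_iH^i_{x_i},\qquad A=\sum_{i,j}q_iq_jH^i_{x_j},\qquad A'=\sum_{i,z}q_i\pi_zH^i_z.$$
By (3),
$$\sum_{i,j}q_iq_j\,\rho_{x_j}a_{ij}^2\le\frac{\kappa S}2,\qquad\sum_{i,z}q_i\pi_z\,\rho_zb_{iz}^2\le\frac{G^2}{4\kappa}.$$
Apply (2) to $\rho^i$ and to $\rho$, subtract, and sum with weights $q_i$. Then (5) and Cauchy–Schwarz give
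$$2S\le2\sqrt{\kappa AS}+2\kappa A+G\sqrt{2A'/\kappa}+2GA'+3\eta BN.$$
The claim follows from the three inequalities
$$2\sqrt{\kappa AS}\le S+\kappa A,\qquad G\sqrt{2A'/\kappa}\le\kappa NA'+\frac{G^2}{2\kappa^2N},\qquad G\le\kappa N.\qquad∎$$

### B.2. Proof of Theorem 4.3

Let $\Pi$ be a finitely supported prior on admissible environments. A *plan* $t\in[0,\infty)^{\mathcal X}$ pulls each arm $z$ an independent $\mathrm{Poisson}(t_z)$ number of times. Let $e_z$ denote the coordinate vectors.

A *question* is a pair $\omega=(x,E)$, where $x$ is an arm and $E$ is a set of environments with $\Pi(E)>0$. Put
$$L_\omega=\frac{\Pi(E\mid\text{data})}{\Pi(E)},\qquad W_\omega(t)=\mathbf E_t\sqrt{L_\omega},\qquad\widetilde W_\omega(t)=\mathbf E_tL_\omega^{3/4},$$
where the environment is drawn from $\Pi$. Since $\mathbf E_tL_\omega=1$, both $W_\omega$ and $\widetilde W_\omega$ lie in $[0,1]$.

Let $\bar\rho$ be the posterior mean environment, and $\bar\rho^\omega$ the posterior mean given $E$. If $L_\omega=0$, set $\bar\rho^\omega=\bar\rho$. Both lie in $\mathcal E_B$ by convexity. Put $H^\omega_z=H(\bar\rho_z,\bar\rho^\omega_z)$.

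Given the data, one more sample $y$ from arm $z$ has law $\bar\rho_z$, and it multiplies $L_\omega$ by $(d\bar\rho^\omega_z/d\bar\rho_z)(y)$. The derivative of an expectation in a Poisson intensity is the expected effect of one more sample. Hence
$$-\partial_zW_\omega=\mathbf E_t\big[\sqrt{L_\omega}\,H^\omega_z\big]\in[0,1],\qquad-\partial_z\widetilde W_\omega\ge\tfrac12\mathbf E_t\big[L_\omega^{3/4}H^\omega_z\big].\tag{6}$$
The second bound uses $\int p^{1/4}q^{3/4}\le(\int\sqrt{pq})^{1/2}\le1-H(P,Q)/2$.

**Lemma B.1.** Let $\mathcal Q$ be a distribution on finitely many questions $\omega=(x,E)$, each satisfying $W_\omega(8me_x)\le0.86$. There is a random plan $t'$, of total intensity at most $CD(m\log2m)^{3/2}$, such that $\mathbf EW_\omega(t')\le0.94$ for an independent $\omega\sim\mathcal Q$.

*Proof.* Put
$$\Lambda=\log(2400m),\qquad\kappa=\frac1{150\Lambda},\qquad\eta=\frac c{Bm\log2m},\qquad N=\big\lceil CG\Lambda^{3/2}\sqrt m\,\big\rceil.$$
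Independently, draw $\omega_i=(x_i,E_i)\sim\mathcal Q$ for $i\le N$, and $\zeta_0,\dots,\zeta_N$ uniform on $[0,1]$. Define
$$\tau=8me^{\zeta_0}\le24m,\qquad u_i=e^{-\Lambda\zeta_i},$$
$$t=\tau\Big(\sum_ju_je_{x_j}+N\pi\Big),\qquad t^{-i}=t-\tau u_ie_{x_i}.$$
The plan $t^{-i}$ is independent of $\omega_i$ and has total intensity at most $48mN$. The number $w=\mathbf EW_{\omega_i}(t^{-i})$ does not depend on $i$. It suffices to show $w\le0.94$.

Write $L_i$ and $H^i_z$ for the quantities attached to $\omega_i$, all computed from the same data collected under the plan $t$.

*Step 1: vary all intensities together.* Integrating the first identity of (6) over $\zeta_0$ gives
$$\mathbf E\Big[\sqrt{L_i}\sum_zt_zH^i_z\Big]\le1.\tag{7}$$

*Step 2: vary one intensity.* Integrating it over $\zeta_i$ instead gives
$$\Lambda\,\mathbf E\big[\tau u_i\sqrt{L_i}\,H^i_{x_i}\big]=\mathbf E\big[W_{\omega_i}(t^{-i}+\tau e^{-\Lambda}e_{x_i})-W_{\omega_i}(t^{-i}+\tau e_{x_i})\big].$$
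The first term on the right has mean at least $w-0.01$, because $\tau e^{-\Lambda}\le0.01$ and $|\partial_zW|\le1$. The second is at most $0.86$, because $W$ is nonincreasing and $\tau\ge8m$. So the left side is at least $w-0.87$.

*Step 3: truncate.* The same integration for $\widetilde W$ gives $\Lambda\mathbf E[\tau u_iL_i^{3/4}H^i_{x_i}]\le2$. Let $K=200^2$. On the event $\sqrt{L_i}>K$ we have $\sqrt{L_i}\le L_i^{3/4}/200$. This event therefore contributes at most $0.01$ to the left side in Step 2. With
$$q_i=K^{-1}u_i\sqrt{L_i}\,\mathbb 1\{\sqrt{L_i}\le K\},$$
averaging over $i$ yields
$$w-0.88\le\frac{\Lambda K}N\,\mathbf E\Big[\tau\sum_iq_iH^i_{x_i}\Big].$$

*Step 4: compare.* For each realization, apply Proposition 4.2 to $\bar\rho,\bar\rho^{\omega_1},\dots,\bar\rho^{\omega_N}$. Since $q_j\le u_j$ and $Kq_i\le\sqrt{L_i}$,
$$K\tau q_i\Big(\sum_jq_jH^i_{x_j}+N\sum_z\pi_zH^i_z\Big)\le\sqrt{L_i}\sum_zt_zH^i_z.$$
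Together with (7), this gives
$$w-0.88\le3\kappa\Lambda+\frac{12mK\Lambda G^2}{\kappa^2N^2}+72mK\Lambda\eta B.$$
Each of the three terms is at most $0.02$ when $C$ is large and $c$ is small. ∎

*Proof of Theorem 4.3.* For $x\in\mathcal X$ and $\theta\in\varepsilon\mathbb Z\cap[0,1]$, define
$$E^+_{x,\theta}=\{\Psi(\rho_x)>\theta+2\varepsilon\},\qquad E^-_{x,\theta}=\{\Psi(\rho_x)<\theta-2\varepsilon\}.$$
An answer rejects one of these two events for each $(x,\theta)$. It is wrong if a rejected event is true.

A correct answer determines each $\Psi(\rho_x)$ within $5\varepsilon$. Indeed, two values in $[0,1]$ that are more than $5\varepsilon$ apart lie in $E^-_{x,\theta}$ and $E^+_{x,\theta}$ for some $\theta$, so they cannot both be consistent with the answer. By Lemma A.1, it suffices to achieve Bayes error at most $\delta$ under each finitely supported prior.

The policy works in rounds. Let $\Pi$ be the current posterior, and put
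$$Z_{x,\theta}=\big(\Pi(E^+_{x,\theta})\,\Pi(E^-_{x,\theta})\big)^{1/4},\qquad Z=\sum_{x,\theta}Z_{x,\theta}\le2|\mathcal X|/\varepsilon.$$
Rejecting the less likely event of each pair has posterior error at most $Z$. If $Z=0$, we stop.

Suppose $Z_{x,\theta}>0$. If $\Pi(\Psi(\rho_x)\le\theta)\ge1/2$, attach to $(x,\theta)$ the question $\omega=(x,E^+_{x,\theta})$. Under the plan $8me_x$, let $F$ be the event that there are at least $m$ samples and that the first $m$ give $\hat\Psi>\theta+\varepsilon$. We have $\mathbf P(\mathrm{Poisson}(8m)<m)\le(8e^{-7})^m<0.01$. Thus $F$ has probability at most $0.51$ under $\Pi$, and at least $0.98$ under $\Pi(\cdot\mid E^+_{x,\theta})$.

The number $W_\omega(8me_x)$ is the Hellinger affinity of these two laws of the data. Cauchy–Schwarz on $F$ and on its complement gives
$$W_\omega(8me_x)\le\sqrt{0.51}+\sqrt{0.02}<0.86.$$
If $\Pi(\Psi(\rho_x)\le\theta)<1/2$, attach the question $(x,E^-_{x,\theta})$ instead. It satisfies the same bound by the symmetric argument.

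Give these questions the probabilities $Z_{x,\theta}/Z$, and execute the plan of Lemma B.1. Let $L^\pm$ be the factors by which the probabilities of $E^\pm_{x,\theta}$ change. Then $Z_{x,\theta}$ is multiplied by
$$(L^+L^-)^{1/4}\le\tfrac12\big(\sqrt{L^+}+\sqrt{L^-}\big).$$
The square root belonging to the attached question has weighted mean at most $0.94$, and the other has mean at most $1$. Hence the expected new value of $Z$ is at most $0.97Z$.

After $C\log(|\mathcal X|/\varepsilon\delta)$ rounds, the Bayes error is at most $\delta/2$. The total number of pulls is stochastically dominated by a Poisson variable with mean $n_0=CD(m\log2m)^{3/2}\log(|\mathcal X|/\varepsilon\delta)$. Stopping at $2n_0$ pulls adds at most $e^{-n_0/3}\le\delta/2$ to the error. ∎

*Proof of Corollary 4.4.* Let $n(\varepsilon)$ be the budget of the estimation policy. If the first $j$ phases succeed, then $\mathcal X_{j+1}$ contains an optimal arm, and all its arms have gap at most $20\varepsilon_j$. So, for $1\le J\le T$,
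$$R_\Psi(T)\le40\sum_{j\le J}\varepsilon_jn(\varepsilon_j)+20\varepsilon_JT+1.\tag{8}$$
Here $n(\varepsilon)=\tilde O(DB^\beta\varepsilon^{-\gamma})$ with $\gamma=(3+2\beta)/(2r)\ge2$. Choose $\varepsilon_J$ within a factor two of $(DB^\beta/T)^{1/\gamma}$. If that number exceeds $1/2$, use $R_\Psi(T)\le T$. ∎

### B.3. Proof of Theorem 5.1

Put $h^{-2}=Cm\log2m$ and $\eta=h^2/(16B)$. With a suitable $c$ in the theorem, $D_k(\eta/2)\le D$. Let $F_x$ be the distribution function of $\rho_x$.

*Step 1: one tail level.* Let $p\ge h^2$. Suppose that we know thresholds $\theta_x$ with $F_x(\theta_x)\le p$. We estimate $F_x(y)$ within $h\sqrt p/8$ for all $x$ and all $y\le\theta_x$.

Put $M=C'\ell/h^2$ and $\lambda=\eta^2M$, and start with $V=\lambda I$. Visit the arms in decreasing order of $\theta_x$. While $\phi(x)^\top V^{-1}\phi(x)>1/M$, pull $x$ and add $\phi(x)\phi(x)^\top$ to $V$.

Each pull multiplies $\det V$ by more than $1+1/M$. After $n$ pulls, the eigenvalues of $V-\lambda I$ after the largest $D$ sum to at most $n\eta^2/4$. Therefore
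$$\frac n{2M}\le\log\det(V/\lambda)\le D\log(1+n/\lambda)+\frac n{4M},$$
which gives $n=O(MD\log(D/\eta))=O(MD\ell)$.

When the visit to $x$ ends, let $(z_t,y_t)$ be the data collected so far at this level. Put $a_t=\phi(z_t)^\top V^{-1}\phi(x)$, and estimate $F_x(y)$ by $\sum_ta_t\mathbb 1\{y_t\le y\}$. Every visited arm $z$ has $\phi(z)^\top V^{-1}\phi(z)\le1/M$, so
$$|a_t|\le\frac1M,\qquad\sum_ta_t^2\le\frac1M,\qquad\Big\|\phi(x)-\sum_ta_t\phi(z_t)\Big\|=\|\lambda V^{-1}\phi(x)\|\le\eta.$$
The ordering ensures $F_{z_t}(y)\le p$ for $y\le\theta_x$. The design does not depend on the outputs observed at this level. Bernstein's inequality and a union bound thus bound all the errors by
$$\eta B+O\big(\sqrt{p\ell/M}+\ell/M\big)\le h\sqrt p/8.$$
For $C'$ large, the failure probability summed over all levels below is at most $\delta$.

*Step 2: all levels.* Start with $p=1$ and $\theta_x=\max\mathcal Y$. After Step 1, lower $\theta_x$ to the largest $y\le\theta_x$ whose estimate is at most $3p/8$, or to $-\infty$ if there is none. The errors are at most $p/8$, so the new thresholds are valid for $p/2$.

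Freeze the estimates at the points just passed. At those points $F_x(y)>p/4$, so $|\sqrt{\hat F_x(y)}-\sqrt{F_x(y)}|\le h$. Halve $p$ and repeat until $p<h^2$. Then estimate the remaining values by zero, which preserves this bound.

Repeat with the order of $\mathcal Y$ reversed to estimate $\sqrt{1-F_x}$ within $h$. The total cost is $O(Dm\ell^4)$. Choose any distribution $Q_x$ consistent with both bands, and return $\Psi(Q_x)$.

*Step 3: accuracy.* Write $P=\rho_x$, $Q=Q_x$ and $A_P=\arcsin\sqrt{F_P}$. The points $(\sqrt F,\sqrt{1-F})$ for $P$ and $Q$ lie on the unit circle within distance $2\sqrt2h$. Hence $\|A_P-A_Q\|_\infty\le5h$.

Let $\Omega$ have density $\sin2t$ on $[0,\pi/2]$. Put $S_P(t)=\min\{y:A_P(y)\ge t\}$, with the value $\max\mathcal Y$ if this set is empty. Then $S_P(\Omega)\sim P$, and
$$S_P(\Omega-5h)\le S_Q(\Omega)\le S_P(\Omega+5h).$$
Let $P^-$ and $P^+$ be the laws of the outer terms. Monotonicity gives $\Psi(P^-)\le\Psi(Q)\le\Psi(P^+)$.

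By data processing, $H(P,P^\pm)$ is at most the squared Hellinger distance between $\Omega$ and $\Omega\pm5h$. That distance is $O(h^2\log(1/h))$: the regions within $10h$ of the endpoints contribute $O(h^2)$, and elsewhere the squared derivative of $\sqrt{\sin2t}$ is at most $1/\sin2t$.

For $C$ large, $mH(P,P^\pm)\le1/8$, so the $m$-sample laws are within total variation $1/2$. The events on which $\hat\Psi$ succeeds for $P$ and for $P^\pm$ therefore intersect. This gives $|\Psi(P^\pm)-\Psi(P)|\le2\varepsilon$, and hence $|\Psi(Q)-\Psi(P)|\le2\varepsilon$.

The regret bound follows from (8) with $\gamma=(1+\beta)/r$. ∎

### B.4. Proof of Theorem 6.1

*Construction.* Put $c_1=\min\{c_0,1\}/16$, and let $\alpha\le c_1/16$ and $\varepsilon\le1/2$. Let $N\ge4$ be the largest power of four with $N^2\alpha\le c_1$, so that $N\asymp\alpha^{-1/2}$. Partition the square into $N$ congruent squares $S_y$, indexed by $N\le y<2N$. Let $\Xi$ consist of their centres $\xi_y$.

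Define the reference environment by
$$\rho_{(i,x)}(y)=\alpha+\frac{1-k_0(x,\xi_y)}{4N}\qquad(N\le y<2N).$$
The symbol $0$ receives the remaining mass, which is at least $1/4$. The alternative $\rho^{i,y}$ moves mass $\alpha\varepsilon$ from $y$ to $0$ at every arm of copy $i$.

On each copy, and in each of these environments, $g_y$ has norm at most $\alpha\|1\|+(\|1\|+1)/(4N)\le\|1\|/N$ for $y\ne0$. Here $\|1\|=\|1\|_{k_0}\ge1$. Consequently $g_0$ has norm at most $2\|1\|$ on each copy, and all the environments lie in $\mathcal E_B$.

If $x\notin S_y$, then $\|x-\xi_y\|^2\ge1/(4N)$, so $\rho_{(i,x)}(y)\ge2\alpha$. Under $\rho^{i,y}$, the least probability among the symbols $N,\dots,2N-1$ is therefore
$$\alpha(1-\varepsilon)\ \text{ at }(i,\xi_y),\qquad\text{and at least }\alpha\ \text{ outside }\{i\}\times S_y.\tag{9}$$

*Information.* Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
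$$\mathrm{KL}\big(\rho_{(i,x)}\,\|\,\rho^{i,y}_{(i,x)}\big)\le\alpha^2\varepsilon^2\Big(\frac2{\rho_{(i,x)}(y)}+4\Big).$$
The $j$th ring of squares around the square containing $x$ has at most $8j$ members. For each of them, $\rho_{(i,x)}(y)\ge c_0j^2/(16N^2)$. The sum of the divergences over $y$ is thus
$$O\big(\alpha^2\varepsilon^2(\alpha^{-1}+N^2\log N)\big)=O\big(\alpha\varepsilon^2\log(1/\alpha)\big).$$
Arms in other copies contribute nothing. By the chain rule, the divergence between the laws of the whole history, averaged over the $DN$ alternatives, is at most
$$C\,T\alpha^{3/2}\varepsilon^2\log(1/\alpha)/D.\tag{10}$$

Suppose that (10) is at most $1/8$. By Pinsker's inequality, the average total variation is at most $1/4$. Under $\rho$, the fraction of rounds spent in $\{i\}\times S_y$ averages to $1/(DN)\le1/4$ over $(i,y)$. Hence, under some $\rho^{i,y}$, the policy spends at least $T/2$ rounds in expectation outside $\{i\}\times S_y$.

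*Part (ii).* Take $U_w(y)=\mathbb 1\{y\ne w\}$ for $N\le w<2N$. Then $\Psi_\alpha(P)=(1-\min_wP(w)/\alpha)_+$. By (9), the regret is at least $\varepsilon T/2$. Choose the largest $\varepsilon\le1/2$ for which (10) is at most $1/8$.

*Part (i).* Take $\varepsilon=1/2$ and $\alpha=c(D/(T\log T))^{2/3}$. For small $c$, (10) is at most $1/8$. By (9), the regret is at least $(1-2^{-r})\alpha^rT/2$, as claimed.

It remains to verify the rate of $\Psi^{(r)}$. Let $\hat P$ be the empirical distribution of $m$ samples. The binary divergence satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, so Chernoff's bound gives
$$\mathbf P\Big(\big|\hat P(y)^{1/2}-P(y)^{1/2}\big|\ge t\Big)\le2e^{-mt^2}.$$
Take a union bound over the at most $m^3$ symbols with $P(y)\ge m^{-3}$. With probability at least $1-1/m$, none of the other symbols appears twice. So, for large $m$, with probability at least $0.99$,
$$\sup_y\big|\hat P(y)^{1/2}-P(y)^{1/2}\big|\le C\sqrt{\log m/m}.$$
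Since $|a^{2r}-b^{2r}|\le|a-b|^{2r}$, the plug-in estimator has error $O((\log m/m)^r)$. ∎

### B.5. Proofs of Proposition 7.1 and Theorem 7.2

We use the empirical Bernstein inequality (Maurer & Pontil, 2009, Theorems 4 and 10). Consider $n\ge2$ i.i.d. variables in an interval of length $\Delta$, with variance $\sigma^2$ and sample variance $\hat\sigma^2$. With probability at least $1-5e^{-\ell}$, the sample mean has error at most
$$\hat\sigma\sqrt{\frac{2\ell}n}+\frac{7\Delta\ell}{3(n-1)},\tag{11}$$
and $\hat\sigma\le\sigma+\Delta\sqrt{2\ell/(n-1)}$.

*Proof of Proposition 7.1.* Initially all pairs are unresolved. Let $q$ be uniform on the unresolved pairs, and apply Proposition 4.1 with $s=\sqrt p$.

In one trial, independently draw $j\sim q$ and $z\sim\pi$. Observe $y\sim\rho_{x_j}$ and $y'\sim\rho_z$, and record
$$X_i=a_{ij}(y)+b_{iz}(y')$$
for every unresolved $i$. By (2), its bias is at most $p\varepsilon/2$. By (3), we have $|X_i|\le2G/\sqrt p$. The two summands are independent and $\rho_{x_j}f_j^2\le p$, so
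$$\sum_iq_i\operatorname{Var}X_i\le\frac{Gp}{4s}+\frac{Gs}4=\frac{G\sqrt p}2.$$
At least half of the unresolved pairs therefore have variance at most $G\sqrt p$.

Run $n=CGp^{-3/2}\varepsilon^{-2}\ell$ trials, where $\ell=C\log(2|I|/\delta)$. Resolve a pair by its sample mean if its radius (11) is at most $p\varepsilon/2$. On the empirical Bernstein events, every resolved estimate has error at most $p\varepsilon$, and every pair with variance at most $G\sqrt p$ is resolved. Thus $1+\lfloor\log_2|I|\rfloor$ repetitions with fresh samples resolve all pairs. A union bound completes the proof. ∎

*Proof of Theorem 7.2.* Put $\eta=1/(24BT)$, $\ell=\log(3|\mathcal X||\mathcal W|T)$ and $\varepsilon_*=\ell\alpha^{-3/4}\sqrt{D/T}$. We may assume $\varepsilon_*\le1/2$, which implies $\alpha\varepsilon_*\ge1/T$.

Consider a phase with accuracy $\varepsilon\ge\varepsilon_*$. Take all pairs $(x,(\theta-U_w)_+)$ with $x$ active, $w\in\mathcal W$ and $\theta\in\varepsilon\mathbb Z\cap[0,1]$. Rounding $\theta$ down to this grid lowers the maximum in (1) by at most $\varepsilon$.

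Start with $p=1$. While $p\ge4\alpha$, estimate the remaining expectations within $p/8$, discard the pairs whose estimate exceeds $3p/8$, and halve $p$. A retained pair has expectation at most $p/2$, so Proposition 7.1 applies at the next level. A discarded pair has expectation above $p/4\ge\alpha$, so its value in (1) is negative. It cannot be the maximizer, since $\theta=0$ has value zero and is never discarded.

At the end, $\alpha\le p<4\alpha$. Estimate the remaining expectations within $p\varepsilon$ and substitute them in (1). The resulting error is at most $5\varepsilon$ at every active arm.

The condition on $\eta$ holds in every call because $\alpha\varepsilon\ge1/T$. Divide the failure probability $T^{-2}$ among the $O(\log T)$ calls. Their costs sum geometrically to
$$n(\varepsilon)=O(D\alpha^{-3/2}\varepsilon^{-2}\ell^2).$$
Inequality (8) with $\varepsilon_J\in[\varepsilon_*,2\varepsilon_*)$ gives $R_{\Psi_\alpha}(T)=O(\varepsilon_*T)$. ∎
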